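\documentclass[12pt,a4paper]{article}
\usepackage[left=3cm,right=2.5cm,top=3cm,bottom=4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\a{\alpha}
\def\ha{\hat{\alpha}}
\def\ua{\underline{\alpha}}
\def\hr{\hat{r}}
\def\e{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\begin{document}
\title{Sharp sample size thresholds for the level-crossing estimator of the stability parameter of symmetric stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ independent observations from a symmetric stable law with stability parameter $\a$, and let $\varphi_n$ be their empirical characteristic function. Lember and Krutto estimate $\a$ from the frequencies at which $-\ln|\varphi_n|$ crosses two levels $\rho_1>\rho_2$. We prove that this choice of frequencies biases their estimator $\ha$ upwards when $\a$ is small. For fixed levels, with $\a$ allowed to depend on $n$, the error $\sqrt n(\ha/\a-1)$ is asymptotically centred normal if and only if
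$$\a n^{\a/2}\to\infty .$$
Thus the normal approximation needs more than $\a^{-2/\a}$ observations. If $\a n^{\a/2}\to0$, the error tends to $+\infty$. This remains true for non-random levels that vary with $n$, provided $\rho_1/\rho_2$ stays away from $1$, $n\rho_2\to\infty$ and $ne^{-2\rho_1}\to\infty$. For fixed levels, $\ua\le1$ and small $\e$ and $p$, we also show that absolute precision $\e$ with probability $1-p$ for all $\a\in[\ua,2]$ needs a sample size of exact order $1/\ua+\e^{-2}\ln(1/p)$.
\end{abstract}

\textbf{Keywords}: Stable laws, empirical characteristic function, selection bias, lower bounds

\textbf{MSC codes}: 60E07, 62F12, 62F25

\section{Introduction and preliminaries}

Suppose that $X_1,\ldots,X_n$, $n\ge2$, are independent and symmetric stable, with characteristic function $\varphi(u)=e^{-r(u)}$, $r(u)=(\gamma|u|)^\a$. The parameters $\a\in(0,2]$ and $\gamma>0$ are unknown. Put $\varphi_n(u)=n^{-1}\sum_je^{iuX_j}$ and $\hr(u)=-\ln|\varphi_n(u)|$. As $\ln r$ is affine in $\ln u$ with slope $\a$, Press \cite{Press} estimated $\a$ by
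\begin{equation}\label{press}
\frac{\ln\hr(v_1)-\ln\hr(v_2)}{\ln v_1-\ln v_2},\qquad v_1>v_2>0 .
\end{equation}
Which frequencies work well depends on the unknown parameters. Krutto \cite{Krutto} therefore prescribed the two values of $\hr$, namely $0.5$ and $0.1$, and solved for the frequencies. Lember and Krutto \cite{LK} gave a finite-sample theory for this idea. For levels $\rho_1>\rho_2>0$ and $\Lambda=\ln(\rho_1/\rho_2)$, their estimator is\footnote{The restriction $u<U_1$ is not printed in \cite{LK}, but some restriction is needed. The observations are a.s.\ rationally independent, so by Kronecker's theorem $\hr$ takes every value in $(0,\infty)$ at arbitrarily large $u$. The same fact gives $0<U_2<U_1<\infty$ a.s.}
\begin{equation}\label{est}
\ha=\frac{\Lambda}{\ln(U_1/U_2)},\quad U_1=\inf\{u>0:\hr(u)=\rho_1\},\quad U_2=\sup\{u<U_1:\hr(u)=\rho_2\}.
\end{equation}
From a uniform deviation inequality for $\hr$ they deduce that, given $\ua>0$, suitable levels and a large enough $n$ ensure
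\begin{equation}\label{goal}
P(|\ha-\a|>\e)\le p\qquad\text{for all }\a\in[\ua,2].
\end{equation}
Their main construction requires $n\ge(8/(\Lambda\e))^{2/\ua}$ (see Section \ref{sec:comp}). We ask how much of this deterioration at small $\a$ belongs to the estimator itself.

There is a natural benchmark. Let $u_t=t^{1/\a}/\gamma$, so that $r(u_t)=t$. For fixed levels, the estimator \eqref{press} at the unknown frequencies $u_{\rho_1},u_{\rho_2}$ has a relative error of order $n^{-1/2}$, and this error is asymptotically normal uniformly in $\a\in(0,2]$. Our main result says that $\ha$ does not share this property. The relevant quantity is
$$\kappa=\a\, n^{\a/2}.$$

\begin{theorem}\label{thm:lower}
Fix $\lambda>0$. Let $n\to\infty$, and let $\a$, $\gamma$ and the non-random levels depend on $n$ in such a way that
\begin{equation}\label{levels}
\Lambda\ge\lambda,\qquad n\rho_2\to\infty,\qquad ne^{-2\rho_1}\to\infty .
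\end{equation}
If $\kappa\to0$, then with probability tending to one
\begin{equation}\label{lower}
\frac{\ha}{\a}-1\ \ge\ c\,\min\Big\{\frac1{\sqrt{n\kappa}},\ \frac1{(1+\rho_1)\Lambda}\Big\},
\end{equation}
where $c>0$ depends only on $\lambda$. In particular, $\sqrt n(\ha/\a-1)\to+\infty$ in probability.
\end{theorem}

The proof is in Subsection \ref{sub:lower}. The last two conditions in \eqref{levels} say only that, at $u_{\rho_1}$ and $u_{\rho_2}$, the standard deviation of $\varphi_n$ is small compared with $\varphi$ and $1-\varphi$. Within \eqref{levels}, the levels may even be tuned to the true $\a$.

Informally, the mechanism is as follows. The frequencies at which $r$ is within $n^{-1/2}$ of a given level form a window. For small $\a$, the noise $\sqrt n(\hr-r)$ has about $e^{1/\a}$ nearly independent increments in this window, each of variance about $n^{-\a/2}$. The largest has size $\kappa^{-1/2}$. A first crossing selects an extreme of one sign and a last crossing an extreme of the other, and both shorten the interval $[U_2,U_1]$.

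The rest of the paper treats fixed levels. Theorem \ref{thm:upper} is a non-asymptotic upper bound that matches \eqref{lower} once $n\a$ is large. Theorem \ref{thm:exp} gives the leading term of the bias when $n\a\to\infty$. In Section \ref{sec:appl} these results answer two questions.
\begin{itemize}
\item When does the usual normal confidence interval have its nominal coverage in the limit? It does so exactly when $\kappa\to\infty$, and its coverage tends to zero when $\kappa\to0$ (Corollary \ref{cor}).
\item How large must $n$ be for \eqref{goal}? This is question Q1 of \cite{LK}, with the levels held fixed. For $\ua\le1$ and small $\e$ and $p$, the exact order is $1/\ua+\e^{-2}\ln(1/p)$ (Theorem \ref{thm:Q1}).
\end{itemize}
So the exponential dependence on $1/\ua$ in \cite{LK} can be reduced to a linear one and no further, whereas the normal approximation needs a superexponential sample size. Section \ref{sec:alt} shows that a different data-driven choice of frequencies attains the benchmark. Section \ref{sec:comp} compares the sample sizes.

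The closest earlier work is \cite{LK}, which contains no lower bound on the error of $\ha$, and we know of none elsewhere. Kakinaka and Umeno \cite{KU} start an iterative choice of frequencies from a root of $\hr=1$ and assess it by simulation. For a fixed law, Cs\"org\H{o} \cite{Csorgo} studied the process $\sqrt n(\varphi_n-\varphi)$, and Heathcote and H\"usler \cite{HH} the first zero of $\re\varphi_n$. The effect found here does not appear in the limit law for a fixed $\a$, since then $\kappa\to\infty$.

We borrow several ideas. A Gaussian process with increment variance $|u-v|^\a$ on $[0,1]$ has expected maximum of order $\a^{-1/2}$, as shown by Borovkov, Mishura, Novikov and Zhitlukhin \cite{BMNZ}. Our constant in the bias comes from the ground state formula for Derrida's generalized random energy model \cite{CCP,BK}; we reprove the case that we need. The Gaussian comparison in Lemma \ref{lem:gauss} follows the smooth maximum method of \cite{Chatterjee,CCK}.

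\paragraph{Preliminaries.} The estimator is scale invariant, so we take $\gamma=1$. The letters $c,C$ denote positive constants that may change from line to line; they are absolute unless stated otherwise. We write ``whp'' for ``with probability tending to one''. By the definition \eqref{est},
\begin{equation}\label{ratio}
\frac\ha\a=\frac{\Lambda}{\ln r(U_1)-\ln r(U_2)} .
\end{equation}
Let $v>0$. By continuity, $\hr(v)\ge\rho_1$ implies $U_1\le v$, while $\hr(v)\le\rho_2$ and $v<U_1$ imply $U_2\ge v$.

Put $Z_n=\sqrt n(\varphi_n-\varphi)$ and $G_n=\re Z_n$, and note that $E|Z_n(u)|^2=1-e^{-2r(u)}$. With $\zeta=e^{r(u)}Z_n(u)/\sqrt n$ we have $r(u)-\hr(u)=\ln|1+\zeta|$. Hence
\begin{equation}\label{lin}
\big|r(u)-\hr(u)-e^{r(u)}G_n(u)/\sqrt n\big|\le|\zeta|^2\qquad\text{if }|\zeta|\le1/2 .
\end{equation}
Let $G$ be the centred Gaussian process with the covariance of $G_n$, and let $D(t)=1-e^{-t}$. For $u,v>0$,
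$$\Var(G(u)-G(v))=1-\varphi(u-v)+\frac{\varphi(2u)+\varphi(2v)}2-\varphi(u+v)-(\varphi(u)-\varphi(v))^2 .$$
Since $\varphi(u+v)$ lies between $\varphi(2u)$ and $\varphi(2v)$, it follows that
\begin{equation}\label{incr}
\big|\Var(G(u)-G(v))-D(|u-v|^\a)\big|\le3|u^\a-v^\a| .
\end{equation}
If $\a\le1$ and $|u-v|\le u\wedge v$, the right side is at most $3\a|u-v|^\a$ by the mean value theorem.

Let $S=\sup_f|n^{-1/2}\sum_j(f(X_j)-Ef(X_j))|$, taken over a separable class of real functions with $|f|\le F\le2$. Let $N_{[\,]}$ denote the $L^2$ bracketing numbers of the class. The bracketing inequality \cite[Theorem 2.14.2]{VW} and Talagrand's inequality in the form of \cite{Massart} state that, for $x>0$,
\begin{equation}\label{tools}
\begin{gathered}
ES\le C\int_0^{\|F\|_2}\sqrt{1+\ln N_{[\,]}(y)}\,dy,\\
P\big(S>2ES+C\|F\|_2\sqrt x+Cx/\sqrt n\big)\le e^{-x}.
\end{gathered}
\end{equation}
We also use the inequalities of Hoeffding, Bernstein and Efron--Stein \cite{BLM}, and the Sudakov--Fernique inequality: if all increments of one centred Gaussian vector have variances at least those of another, then its expected maximum is at least as large.

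\begin{lemma}\label{lem:osc}
Let $a\ge0$, $h>0$, $s=h^\a$ and $x>0$. With probability at least $1-2e^{-x}$,
$$\sup_{|u-a|\le h}|Z_n(u)-Z_n(a)|\le C\big(\sqrt{s/\a}+\sqrt{sx}+x/\sqrt n\big).$$
For every non-empty $T\subset[a-h,a+h]$ and either sign, $\sup_{u\in T}\pm(G_n(u)-G_n(a))$ has variance at most $16s$.
\end{lemma}

\begin{proof}
If $|u-a|\le h$, then $|e^{iuy}-e^{iay}|\le F_h(y):=2\wedge h|y|$. The inequality $4\wedge y^2\le8(1-y^{-1}\sin y)$ gives
\begin{equation}\label{env}
EF_h(X_1)^2\le\frac8h\int_0^h(1-\varphi(u))\,du\le8s .
\end{equation}
For $0<\eta<1$, cover $[a-h,a+h]$ by $\lceil\eta^{-2/\a}\rceil$ intervals of radius $h\eta^{2/\a}$. By \eqref{env}, each interval yields a bracket of size at most $2\eta\sqrt{8s}$, for the real parts and for the imaginary parts. The integral in \eqref{tools} is thus at most $C\sqrt{s/\a}$, and the first claim follows. Replacing $X_j$ by $X_j'$ changes the supremum over $T$ by at most $(F_h(X_j)+F_h(X_j'))/\sqrt n$. The second claim follows from \eqref{env} and the Efron--Stein inequality.
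\end{proof}

\begin{lemma}\label{lem:gauss}
If $T\subset[a-h,a+h]$ has $N\ge2$ points and $s=h^\a$, then for either sign
$$\Big|E\max_T(\pm G_n)-E\max_TG\Big|\le C\sqrt{s\ln N}\,\Big(\frac{\ln N}{ns}\Big)^{1/6}.$$
\end{lemma}

\begin{proof}
Subtracting the values at $a$ changes neither expectation. Write $(\pm(G_n(u)-G_n(a)))_{u\in T}=n^{-1/2}\sum_{j=1}^n\xi_j$ with centred i.i.d.\ vectors $\xi_j$. Since $\|\xi_j\|_\infty\le F_h(X_j)+EF_h(X_j)\le4$, \eqref{env} gives $E\|\xi_1\|_\infty^3\le Cs$. Take a further copy $\xi_0$ and a centred Gaussian vector $Y$ with the same covariance, all independent.

For $M>0$, the function $f(y)=M^{-1}\ln\sum_{u\in T}e^{My_u}$ is within $M^{-1}\ln N$ of $\max_uy_u$. Its third derivative is $M^2$ times a third joint cumulant under a probability measure on $T$. As a trilinear form on $\ell^\infty$ it therefore has norm at most $6M^2$. Let $V_t=\sqrt{t/n}\sum_{j=1}^n\xi_j+\sqrt{1-t}\,Y$. Symmetry in $j$ and Gaussian integration by parts give
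$$\frac d{dt}Ef(V_t)=\frac12\sqrt{\frac nt}\,Ef'(V_t)[\xi_1]-\frac12Ef''(V_t)[\xi_0,\xi_0].$$
Expand both terms around $V'=V_t-\sqrt{t/n}\,\xi_1$, which is independent of $(\xi_0,\xi_1)$. Each equals $\frac12Ef''(V')[\xi_0,\xi_0]$ up to an error of at most $CM^2s/\sqrt n$. The expected maxima thus differ by at most $M^{-1}\ln N+CM^2s/\sqrt n$. Take $M^3=\sqrt n\,s^{-1}\ln N$.
\end{proof}

\section{Main results}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sub:lower}

\paragraph{Excursions near a level.} For a level $\rho$, define
$$q=\rho\wedge1,\qquad \tau=e^\rho\sqrt{q/n},\qquad d=\min\{q,\ \tau\kappa^{-1/2}\}.$$
Here $\tau$ is the order of the error of $\hr$ at the single frequency $u_\rho$. The next lemma finds much larger errors of both signs close by.

\begin{lemma}\label{lem:exc}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\kappa\to0$, $n\rho\to\infty$ and $ne^{-2\rho}\to\infty$, and let $t$ be non-random with $|t-\rho|\le q/2$. Then $\tau=o(d)$, and whp there are $v_+,v_->0$ with
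$$t\le r(v_\pm)\le t+\tau,\qquad \hr(v_+)\ge t+c_0d,\qquad\hr(v_-)\le t-c_0d .$$
\end{lemma}

\begin{proof}
We have $\a\le\kappa\to0$, $nq\to\infty$ and
$$L:=d/\tau=\min\{e^{-\rho}\sqrt{nq},\ \kappa^{-1/2}\}\to\infty .$$
All inequalities below are meant for large $n$. Put $a=u_t$, $s=\frac q2(nq)^{-\a/2}$ and $h=s^{1/\a}$. Since $t\ge q/2$, we have $h\le a/\sqrt{nq}$. Using $t\le\frac32\rho\le\frac32qe^\rho$, we get
$$r(a+h)-t\le\a t/\sqrt{nq}\le\tau .$$
Fix $\eta\in(0,1/2)$. Let $N=\lceil\exp(\eta^2L^2q/s)\rceil$ and $T=\{a+kh/N:1\le k\le N\}$. Then $N\to\infty$ and $\sqrt{s\ln N}\sim\eta L\sqrt q$.

From $L^2\le1/\kappa$ we get $\a\ln N\sim2\eta^2L^2\a(nq)^{\a/2}\le2\eta^2$, so $N^{-\a}\ge1/2$. Distinct points of $T$ therefore satisfy $s/2\le|u-v|^\a\le s\le1/2$, and \eqref{incr} gives $\Var(G(u)-G(v))\ge s/4$. Comparison with independent normal variables yields $E\max_TG\ge c\sqrt{s\ln N}$.

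Next, $L^2\le\min\{nq,1/\a\}\le(nq)^{1-\a}\a^{-\a}$. Hence
$$\frac{\ln N}{ns}=(4+o(1))\,\eta^2L^2(nq)^{\a-1}\le5\eta^2 .$$
For small $\eta$, Lemma \ref{lem:gauss} now gives $E\max_T(\pm G_n)\ge c\eta L\sqrt q$. These maxima have variance at most $Cq$, by Lemma \ref{lem:osc} and because $E|Z_n(a)|^2\le3q$. As $L\to\infty$, we have whp
$$\max_T(\pm G_n)\ge c\eta L\sqrt q .$$
Bernstein's inequality, \eqref{env} and a union bound over $T$ show that also whp
$$\max_T|Z_n|\le|Z_n(a)|+C\big(\sqrt{s\ln N}+n^{-1/2}\ln N\big)\le C\eta L\sqrt q .$$
The constants do not depend on $\eta$. On $T$ we have $|r(u)-\rho|\le1$, and $e^\rho L\sqrt{q/n}=d\le1$. For small $\eta$, \eqref{lin} therefore gives $\max_T\pm(\hr-r)\ge(c\eta-C\eta^2)d$ whp. Fix $\eta$ so that $c\eta-C\eta^2>0$, and recall that $0\le r-t\le\tau=o(d)$ on $T$.
\end{proof}

\paragraph{Bounding the crossing points.} Let $d_i$ be the value of $d$ for $\rho=\rho_i$, and put $c_1=\min\{c_0/2,\lambda/8\}$. Lemma \ref{lem:exc} with $\rho=\rho_1$ and $t=\rho_1-c_1d_1$ gives whp $\hr(v_+)>\rho_1$, and hence
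\begin{equation}\label{U1}
r(U_1)\le\rho_1-c_1d_1/2 .
\end{equation}
With $\rho=\rho_2$ and $t=\rho_2+c_1d_2$, it gives whp a point $v$ such that
\begin{equation}\label{v}
\hr(v)<\rho_2,\qquad\rho_2+c_1d_2\le r(v)\le\rho_2e^{\lambda/4}.
\end{equation}
The point $U_1$ may come before $v$, so we also need points further to the left. Let $t_k=\rho_2e^{-k\lambda/4}$. By Chebyshev's inequality and \eqref{levels},
\begin{equation}\label{grid}
\sum_{k\ge1}P\big(\hr(u_{t_k})\ge\rho_2\big)\le\sum_{k\ge1}\frac{2t_k}{n(e^{-t_k}-e^{-\rho_2})^2}\le\frac{2e^{2\rho_2}}{n\rho_2(1-e^{-\lambda/4})^3}\to0 .
\end{equation}

\paragraph{Bounding $\ha$.} Assume that \eqref{U1} and \eqref{v} hold and that $\hr(u_{t_k})<\rho_2$ for all $k\ge1$. By \eqref{grid}, this happens whp.

Suppose first that $U_1\le v$. Take the smallest $k\ge1$ with $t_k<r(U_1)$. Then $r(U_2)\ge t_k$ and $r(U_1)\le t_ke^{\lambda/2}$, so $\ha/\a\ge2$ by \eqref{ratio}. This implies \eqref{lower} for any $c\le\lambda$.

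Suppose now that $U_1>v$. Then $U_2\ge v$, so
$$\ln\frac{r(U_1)}{r(U_2)}\le\Lambda-\frac{c_1}2\Big(\frac{d_1}{\rho_1}+\frac{d_2}{\rho_2}\Big)\quad\text{and}\quad\frac\ha\a-1\ge\frac{c_1}{2\Lambda}\Big(\frac{d_1}{\rho_1}+\frac{d_2}{\rho_2}\Big).$$
Every $\rho>0$ satisfies $e^\rho\sqrt{\rho\wedge1}/\rho\ge|\ln\rho|$. Therefore
$$\frac{d_i}{\rho_i}\ge\min\Big\{\frac1{1+\rho_1},\ \frac{|\ln\rho_i|}{\sqrt{n\kappa}}\Big\}.$$
At least one $i$ has $|\ln\rho_i|\ge\Lambda/2$, and \eqref{lower} follows. Finally, \eqref{levels} implies $(1+\rho_1)\Lambda=O(\ln^2n)$, which gives the last assertion of the theorem. \qed

\subsection{Bounding the error from above}

From here on the levels are fixed, and constants may depend on them. Put $\theta=n^{-\a/2}$, so that $1/\kappa=\theta/\a$. For $0<t<t'$, the length $h$ of $[u_t,u_{t'}]$ satisfies $h^\a=t'(1-e^{-y})^\a$, where $y=\a^{-1}\ln(t'/t)$. Consequently
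\begin{equation}\label{window}
2^{-\a}t'(y\wedge1)^\a\le h^\a\le t'(y\wedge1)^\a .
\end{equation}

\begin{theorem}\label{thm:upper}
Fix $\rho_1>\rho_2>0$. There is a constant $C$ such that for all $\a\in(0,2]$, $p\in(0,1)$ and $n\ge C(1/\a+\ln(2/p))$, with probability at least $1-p$,
$$\Big|\frac\ha\a-1\Big|+\sum_{i=1}^2|r(U_i)-\rho_i|\le C\sqrt{\frac{\ln(2/p)+1/\kappa}n}.$$
\end{theorem}

\begin{proof}
Let $x=\ln(10/p)\le4\ln(2/p)$. Apply Lemma \ref{lem:osc} with $a=0$ and $h=u_{2\rho_1}$, and then \eqref{lin}. With probability at least $1-2e^{-x}$,
\begin{equation}\label{global}
|\hr(u)-r(u)|\le C\frac{|Z_n(u)|}{\sqrt n}\le\Delta:=C'\sqrt{\frac{x+1/\a}n}\qquad\text{for all }u\in[0,u_{2\rho_1}].
\end{equation}
The condition on $n$ makes $\Delta$ as small as we wish; in particular $\Delta<\rho_2/2$. On the event \eqref{global} we have $U_1<u_{2\rho_1}$ and $|r(U_i)-\rho_i|\le\Delta$. If $x\ge1/\a$, this is already the required bound on $r(U_i)$.

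Let $x<1/\a$, so that $\Delta\le C/\sqrt{n\a}$. Both $U_i$ and $u_{\rho_i}$ lie in the non-random interval $[u_{\rho_i-\Delta},u_{\rho_i+\Delta}]$. By \eqref{window}, its length $h$ satisfies
$$h^\a\le C(\Delta/\a)^\a\le C\a^{-3\a/2}\theta\le C\theta .$$
Apply Hoeffding's inequality to $Z_n(u_{\rho_i})$, and Lemma \ref{lem:osc} with $a=u_{\rho_i}$. Outside a further event of probability at most $8e^{-x}$, we get $|Z_n(U_i)|\le C(\sqrt x+\kappa^{-1/2})$ for $i=1,2$. The first inequality in \eqref{global} then bounds $|r(U_i)-\rho_i|$ as required.

In both cases the bound on $\ha/\a-1$ follows from \eqref{ratio}, since $\Delta$ is small.
\end{proof}

\subsection{The leading term of the bias}

Let $g(t)=te^{-t}$, so that $D(t)=\int_0^tg(y)\,dy/y$. For $0<s\le1$ put $s_*=s$. For $s>1$, let $s_*$ be the zero in $(0,1)$ of $x\mapsto\int_x^s(g(t)-g(x))\,dt/t$. This function is strictly decreasing on $(0,1)$, positive near $0$ and negative at $1$. So $s_*$ is well defined, and it is continuous in $s>0$. Define
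$$g_s(t)=g(t\wedge s_*),\qquad m(s)=\int_0^s\sqrt{g_s(t)}\,\frac{dt}t .$$
For $s\le1$ this is simply $m(s)=\sqrt{2\pi}\operatorname{erf}(\sqrt{s/2})$. The ratio $m(s)/\sqrt s$ is positive and continuous, and tends to $2$ as $s\to0$. The function $g_s$ is non-decreasing, and $g_s(t)\le t$. When $s>1$, the difference $g-g_s$ changes sign once on $[s_*,s]$, from plus to minus. Hence for every $s$
\begin{equation}\label{hull}
\int_0^tg_s(y)\frac{dy}y\le D(t)\quad(0<t\le s),\qquad\text{with equality if }t\le s_*\text{ or }t=s .
\end{equation}
With $w_i=e^{\rho_i}/\rho_i$, put
$$W_n=\frac{w_2G_n(u_{\rho_2})-w_1G_n(u_{\rho_1})}\Lambda,\qquad B_n=\frac{w_1m(\rho_1\theta)+w_2m(\rho_2\theta)}{\Lambda\sqrt\a}.$$
By \eqref{lin}, $W_n/\sqrt n$ is the linear term in the relative error of the benchmark estimator. The number $B_n$ is not random, and $c\kappa^{-1/2}\le B_n\le C\kappa^{-1/2}$.

\begin{theorem}\label{thm:exp}
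Fix $\rho_1>\rho_2>0$, and let $\a\in(0,2]$ depend on $n$ so that $n\a\to\infty$. Then
$$\sqrt n\,(\ha/\a-1)=W_n+B_n+o_P(1+B_n).$$
\end{theorem}

The proof needs the expected maximum of $G_n$ over a window.

\begin{lemma}\label{lem:max}
Let $\a\to0$. Let $I=[a,a+h]\subset(0,\infty)$, where $r(a)$ and $r(a+h)$ tend to the same limit in $(0,\infty)$. Put $s=h^\a$ and assume $n\a s\to\infty$. Then, for either sign,
$$E\max_I(\pm G_n)\sim m(s)/\sqrt\a .$$
\end{lemma}

\begin{proof}
As $s$ is bounded, $m(s)$ has exact order $\sqrt s$. Uniformly in $u,v\in I$,
\begin{equation}\label{incr2}
\Var(G(u)-G(v))=(1+o(1))\,D(|u-v|^\a).
\end{equation}
Indeed, if $|u-v|\le a$, the error in \eqref{incr} is at most $3\a|u-v|^\a$. Otherwise it is $o(1)$, while $|u-v|^\a\ge r(a)$. By Lemma \ref{lem:gauss}, on any set of $\exp(O(1/\a))$ points of $I$ the expected maxima of $\pm G_n$ and $G$ differ by $o(\sqrt{s/\a})$.

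Fix $\eta>0$ and an integer $K$. Below, the $\xi_{i_1\ldots i_k}$ are independent standard normal variables.

\emph{Lower bound.} Put $t_k=se^{-k\eta}$, $h_k=t_k^{1/\a}$ and $b=\lfloor e^{\eta/\a}/2\rfloor$. Consider the points $a+\sum_{k=1}^K2i_kh_k$ with digits $i_k\in\{0,\ldots,b-1\}$. We have $2i_kh_k\le h_{k-1}-h_k$. So these points lie in $I$, and two of them whose digits first differ at place $k$ are at least $h_k$ apart. For the same pair, the process
$$Y_i=\sum_{l=1}^K\sqrt{\eta g_s(t_{l+1})/2}\ \xi_{i_1\ldots i_l}$$
has increment variance $\sum_{l=k}^K\eta g_s(t_{l+1})$, which is at most $D(t_k)$ by \eqref{hull}. Choose $i_1,i_2,\ldots$ successively, each time maximizing the next normal variable. Each such maximum has mean $(1+o(1))\sqrt{2\eta/\a}$. By \eqref{incr2} and the Sudakov--Fernique inequality,
\begin{align*}
\sqrt\a\,E\max_I(\pm G_n)&\ge\sum_{k=1}^K\eta\sqrt{g_s(t_{k+1})}-o(\sqrt s)\ge\int_{t_{K+2}}^{t_2}\sqrt{g_s(t)}\,\frac{dt}t-o(\sqrt s)\\
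&\ge m(s)-\sqrt s\,\big(2\eta+2e^{-K\eta/2}+o(1)\big).
\end{align*}

\emph{Upper bound.} Now put $t_0=s$ and, for $1\le k\le K$,
$$t_k=s_*e^{-k\eta},\quad\ell_k=\ln\frac{t_{k-1}}{t_k},\quad b_k=\lceil e^{\ell_k/\a}\rceil,\quad\bar g_k=\frac{D(t_{k-1})-D(t_k)}{\ell_k}.$$
By the equality cases in \eqref{hull}, $\bar g_k$ is the average of $g_s$ over $[t_k,t_{k-1}]$ with respect to $dt/t$. So $\bar g_k$ is non-increasing in $k$. On each of these intervals $g_s$ varies by a factor of at most $e^\eta$, whence $\sum_k\ell_k\sqrt{\bar g_k}\le e^{\eta/2}m(s)$.

Cut $I$ into $b_1$ equal pieces, each of those into $b_2$ equal pieces, and so on. Pieces of generation $k$ have length at most $t_k^{1/\a}$. Let $T$ consist of the left endpoints of the $N=b_1\cdots b_K$ final pieces. Put $\ell=\ln(s/t_K)$. Then $\ell$ is bounded in $n$, $\ell\ge K\eta$, and $\ln N\sim\ell/\a$. Index $T$ by digits, and consider
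$$Y_i+\sqrt{D(t_K)/2}\ \xi_i',\qquad\text{where}\quad Y_i=\sum_{k=1}^K\sqrt{\ell_k\bar g_k/2}\ \xi_{i_1\ldots i_k}$$
and the $\xi_i'$ are further independent standard normal variables. If two indices first differ at place $k$, this process has increment variance $D(t_{k-1})$, and the two points satisfy $|u-v|^\a\le t_{k-1}$. Hence
$$E\max_TG\le(1+o(1))\big(E\max_iY_i+\sqrt{t_K\ln N}\big).$$
The partial sum $S_k=\sum_{l\le k}\sqrt{\ell_l}\,\xi_{i_1\ldots i_l}$ has variance $\ell_1+\cdots+\ell_k$ and ranges over $b_1\cdots b_k$ indices. Therefore $E\max S_k\le(1+o(1))\sqrt{2/\a}\,(\ell_1+\cdots+\ell_k)$. With $\bar g_{K+1}=0$,
$$Y=\sum_{k=1}^K\Big(\sqrt{\bar g_k/2}-\sqrt{\bar g_{k+1}/2}\Big)S_k,$$
and the coefficients are non-negative. Summation by parts gives
$$\sqrt\a\,E\max_iY_i\le(1+o(1))\sum_k\ell_k\sqrt{\bar g_k}\le(1+o(1))\,e^{\eta/2}m(s).$$
It remains to pass from $T$ to $I$. By Lemma \ref{lem:osc} and a union bound, the largest oscillation of $G_n$ on a final piece has mean at most $C(\sqrt{t_K/\a}+\sqrt{t_K\ln N}+n^{-1/2}\ln N)$. Since $t_K=se^{-\ell}$ and $n\a s\to\infty$, we obtain
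$$\sqrt\a\,E\max_I(\pm G_n)\le e^{\eta/2}m(s)+\sqrt s\,\Big(C\sqrt{(1+\ell)e^{-\ell}}+o(1)\Big).$$
In both bounds let $n\to\infty$, then $K\to\infty$, and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Put $\beta=\kappa^{-1/2}\le\a^{-1/2}$. Then $(1+\beta)/\sqrt n\to0$. By \eqref{ratio} and Taylor's formula, it suffices to prove that for $i=1,2$
\begin{equation}\label{root}
\sqrt n\,(r(U_i)-\rho_i)=e^{\rho_i}\Big(G_n(u_{\rho_i})+(-1)^i\frac{m(\rho_i\theta)}{\sqrt\a}\Big)+o_P(1+\beta).
\end{equation}
By Theorem \ref{thm:upper}, the left side is $O_P(1+\beta)$. Write $\rho=\rho_i$. Passing to subsequences, we may assume that either $\beta\to0$ or $\inf\beta>0$.

\emph{The case $\beta\to0$.} For fixed $M$, \eqref{window} shows that the interval $\{u>0:|r(u)-\rho|\le M/\sqrt n\}$ has length $h$ with $h^\a=O(\theta)=o(\a)$. Lemma \ref{lem:osc} gives $Z_n(U_i)-Z_n(u_\rho)=o_P(1)$. Now \eqref{root} follows from \eqref{lin} at $u=U_i$.

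\emph{The case $\inf\beta>0$.} Here $\kappa$ is bounded, so $\a\to0$. Put
$$\delta=\frac\beta{\sqrt n},\qquad z(u)=\frac{r(u)-\rho}\delta,\qquad H(u)=\frac{r(u)-\hr(u)}\delta .$$
Then $\hr-\rho=\delta(z-H)$. Fix a compact interval $J$ of positive length and let $I_J=\{u>0:z(u)\in J\}$. For $I_J$, the number $y$ in \eqref{window} has exact order $\delta/\a$. Moreover $(\delta/\a)^\a=\theta(\beta/\a)^\a\sim\theta$. So the length $h$ of $I_J$ satisfies
$$h^\a\sim\rho\theta,\qquad\text{whatever the fixed interval }J .$$
Also $n\a\theta=(n\a)^{1-\a/2}\a^{\a/2}\to\infty$, so Lemma \ref{lem:max} applies to $I_J$. Use Lemma \ref{lem:osc} with $a=u_\rho$ and with $h$ the length of $I_{[-M,M]}$, where $J\subset[-M,M]$. It gives $\sup_{I_J}|Z_n|=O_P(\beta)$, and a variance bound $O(\theta)=o(\beta^2)$. Therefore
$$\max_{u\in I_J}\pm(G_n(u)-G_n(u_\rho))=m(\rho\theta)/\sqrt\a+o_P(\beta).$$
Let $A=e^\rho G_n(u_\rho)/\beta$, which is $O_P(1)$, and $\mu=e^\rho m(\rho\theta)/\sqrt\theta$, which is bounded. By \eqref{lin},
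\begin{equation}\label{H}
\max_{I_J}H=A+\mu+o_P(1),\qquad\min_{I_J}H=A-\mu+o_P(1).
\end{equation}
Since $z(U_i)=H(U_i)$ and $z(U_i)=O_P(1)$, this shows that $|z(U_i)-A|\le\mu+o_P(1)$.

For the opposite inequalities, fix $\eta>0$. Relation \eqref{H} holds simultaneously for any finite family of cells $J=[k\eta,(k+1)\eta]$. As $A$ and $\mu$ are tight, it holds for a random cell contained in $[A-\mu+\eta,A-\mu+3\eta]$. Whp the corresponding $I_J$ contains a point with $H<z$, that is, with $\hr>\rho$. For $\rho=\rho_1$ this gives $z(U_1)\le A-\mu+3\eta$.

In the same way, a cell contained in $[A+\mu-3\eta,A+\mu-\eta]$ yields whp a point with $\hr<\rho$. For $\rho=\rho_2$ this point is whp smaller than $U_1$, because $r(U_1)\to\rho_1$ in probability. Hence $z(U_2)\ge A+\mu-3\eta$. As $\eta$ is arbitrary, $z(U_i)=A+(-1)^i\mu+o_P(1)$, which is \eqref{root}.
\end{proof}

\section{Applications to confidence intervals}\label{sec:appl}

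\paragraph{Asymptotic confidence intervals.} Let $\sigma^2(\a)=\Var W_n$. It does not depend on $n$, and it is continuous and positive on $(0,2]$. As $\a\to0$, we have $\varphi(2u_{\rho_i})\to e^{-\rho_i}$ and $\varphi(u_{\rho_1}\pm u_{\rho_2})\to e^{-\rho_1}$. Thus
\begin{equation}\label{cov}
\operatorname{Cov}(G(u_{\rho_i}),G(u_{\rho_j}))\to\big(e^{-(\rho_i\vee\rho_j)}-e^{-\rho_i-\rho_j}\big)+\tfrac12(1-e^{-\rho_i})\mathbf 1_{\{i=j\}}.
\end{equation}
The first term is the covariance matrix of the indicators that a standard exponential variable exceeds $\rho_1$ and $\rho_2$. So the limit is positive definite, and $\sigma$ extends to a positive continuous function on $[0,2]$. The summands of $W_n$ are bounded, so $W_n/\sigma(\a)\Rightarrow N(0,1)$ along every sequence of values of $\a$.

The normal confidence interval of nominal level $1-p$ has endpoints
\begin{equation}\label{wald}
\ha\big(1\pm z_p\,\sigma(\ha\wedge2)/\sqrt n\big),
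\end{equation}
where $z_p$ is the $(1-p/2)$-quantile of $N(0,1)$.

\begin{corollary}\label{cor}
Fix $\rho_1>\rho_2>0$ and $p\in(0,1)$. Let $\a\in(0,2]$ depend on $n$ arbitrarily, and put $T_n=\sqrt n(\ha/\a-1)/\sigma(\a)$.
\begin{enumerate}[(i)]
\item $\ha/\a\to1$ in probability if and only if $n\a\to\infty$.
\item $T_n$ is bounded in probability if and only if $\liminf\kappa>0$.
\item $T_n\Rightarrow N(0,1)$ if and only if $\kappa\to\infty$. If $\kappa\to\kappa_0\in(0,\infty)$, then
$$T_n\Rightarrow N\Big(\frac{\mu_0}{\sqrt{\kappa_0}},1\Big),\qquad\mu_0=\frac2{\Lambda\sigma(0)}\Big(\frac{e^{\rho_1}}{\sqrt{\rho_1}}+\frac{e^{\rho_2}}{\sqrt{\rho_2}}\Big).$$
\item The coverage of \eqref{wald} tends to $1-p$ if and only if $\kappa\to\infty$. It tends to $0$ if and only if $\kappa\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $n\a\to\infty$, Theorem \ref{thm:upper} gives $\ha/\a\to1$. Along a subsequence on which $n\a$ is bounded, $\kappa\sim\a\to0$ and $n\kappa$ is bounded. Theorem \ref{thm:lower} then keeps $\ha/\a$ away from $1$. This proves (i).

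For the other claims we may assume that $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0=0$, then $T_n\to+\infty$ by Theorem \ref{thm:lower}. Coverage requires $|1-\a/\ha|\le z_p\max\sigma/\sqrt n$, so its probability tends to $0$.

If $\kappa_0>0$, then $n\a\to\infty$ by the first paragraph, and Theorem \ref{thm:exp} applies. For $\kappa_0=\infty$ we have $B_n\to0$. For finite $\kappa_0$ we have $\a\to0$ and $\theta=\a/\kappa\to0$. Since $m(s)\sim2\sqrt s$ as $s\to0$, it follows that $B_n/\sigma(\a)\to\mu_0/\sqrt{\kappa_0}$. In both cases the coverage tends to $P(|N(\mu_0/\sqrt{\kappa_0},1)|\le z_p)$. This is positive, and it equals $1-p$ only for $\kappa_0=\infty$.
\end{proof}

\paragraph{Non-asymptotic confidence intervals.} We turn to the absolute error in \eqref{goal}. A large relative error would do no harm here if $\ha$ were small whenever $\a$ is small. The next lemma shows that $\ha$ can instead be exponentially large. Its proof uses the classical nested interval argument for lacunary frequencies, and the representation \cite{CMS}
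\begin{equation}\label{cms}
X_1\overset{d}{=}\frac{\sin\a\Psi}{(\cos\Psi)^{1/\a}}\Big(\frac{\cos((1-\a)\Psi)}{\mathcal E}\Big)^{(1-\a)/\a}.
\end{equation}
Here $\Psi$ is uniform on $(-\pi/2,\pi/2)$ and $\mathcal E$ is an independent standard exponential variable. In this representation $\ln|X_1|=f_\a(\Psi)+(1-1/\a)\ln\mathcal E$ for an explicit function $f_\a$.

\begin{lemma}\label{lem:blow}
Fix $\rho_1>\rho_2>0$. There are $c>0$ and $n_0$ such that $P(\ha\ge e^{c/\a})\ge1/2$ whenever $n\ge n_0$ and $n\a\le c$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ with $1-9\eta>e^{-\rho_2}$, and put $Q=2\pi/\eta$. Taking $c$ small makes $\a$ as small as we need. The density of $\ln\mathcal E$ is at most $1/e$. So for $\a\le1/2$, the density of $Y_j=\ln|X_j|$ is at most $\a$.

Call $j$ \emph{crowded} if $|Y_j-Y_k|\le\ln Q$ for some $k\ne j$. This has probability at most $2n\a\ln Q\le\eta/4$ when $c$ is small. By Markov's inequality, with probability at least $3/4$ at most $\eta n$ indices are crowded. Let $n_0$ be large. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $3/4$ every interval of length $2\eta/\a$ contains at most $3\eta n$ of the $Y_j$. Assume that both events occur.

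Put $h=U_1e^{-\eta/\a}$. Call $j$ \emph{slow} if $U_1|X_j|\le\eta$, and \emph{fast} if $h|X_j|\ge4\pi$. The remaining $Y_j$ lie in an interval of length $\eta/\a+\ln(4\pi/\eta)\le2\eta/\a$, so there are at most $3\eta n$ of them.

List the values $|X_j|$ of the fast indices that are not crowded as $x_1<x_2<\cdots$. Then $x_{k+1}>Qx_k$. Every closed interval of length at least $4\pi/x_k$ contains a closed interval of length $2\eta/x_k\ge4\pi/x_{k+1}$ on which $ux_k$ is within $\eta$ of $2\pi\mathbb Z$. Start from $[U_1-h,U_1]$ and repeat this step. We obtain $v\in[U_1-h,U_1]$ with $\cos vx_k\ge1-\eta$ for all $k$.

Slow indices also satisfy $\cos vX_j\ge1-\eta$, and at most $4\eta n$ indices are left. Hence $\re\varphi_n(v)\ge1-9\eta$, so $\hr(v)<\rho_2$ and $U_2\ge U_1-h$. It follows that $\ln(U_1/U_2)\le2e^{-\eta/\a}$, and $\ha\ge\frac12\Lambda e^{\eta/\a}\ge e^{c/\a}$ for small $c$.
\end{proof}

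\begin{theorem}\label{thm:Q1}
Fix $\rho_1>\rho_2>0$. There are $c,C,\e_0>0$ such that the following holds for all $\e\in(0,\e_0]$, $p\in(0,1/8]$ and $\ua\in(0,1]$. With
$$n_*=\frac1\ua+\frac{\ln(1/p)}{\e^2},$$
the inequality \eqref{goal} is true if $n\ge Cn_*$ and false if $2\le n\le cn_*$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:upper} after multiplying by $\a$, because $\a^2/\kappa\le\a\le2$.

Conversely, assume \eqref{goal}. We first use the standard two-point argument, with $\e_0\le1/12$. For $\a\in[3/2,7/4]$, \eqref{cms} gives $|\partial_\a f_\a(\Psi)|\le C(1+|\ln\cos\Psi|)$, which is square integrable. The scale $1-1/\a$ is at least $1/3$, and the location-scale family of $\ln\mathcal E$ has finite Fisher information. So the pair $(\Psi,\ln|X_1|)$, which determines $X_1$, has bounded Fisher information about $\a$ on this interval.

The laws with $\a=3/2$ and $\a=3/2+3\e$ therefore have Hellinger affinity at least $1-C\e^2$. The two error probabilities of any test between them sum to at least $\frac12(1-C\e^2)^{2n}$. By \eqref{goal}, there is a test for which this sum is at most $2p$. As $p\le1/8$, we get $n\ge c\e^{-2}\ln(1/p)$.

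In particular $n\ge n_0$ if $\e_0$ is small. Suppose that $n\ua\le c$, with $c$ as in Lemma \ref{lem:blow}. At $\a=\ua$, that lemma gives $\ha\ge e^{c/\ua}\ge e^n>\ua+\e$ with probability at least $1/2$. This contradicts \eqref{goal}, so $n>c/\ua$ as well.
\end{proof}

\section{An alternative choice of frequencies}\label{sec:alt}

The threshold in Corollary \ref{cor} is caused by the crossing rule and not by formula \eqref{press}. To see this, choose the frequencies from a small pilot sample by the classical method of logarithmic moments \cite{Zolotarev}. With Euler's constant $C_E$,
$$E\ln|X_1|=\ln\gamma+C_E(1/\a-1),\qquad\Var\ln|X_1|=\frac{\pi^2}{12}(1+2/\a^2).$$
Let $\bar Y$ and $S^2$ be the sample mean and variance of $\ln|X_j|$, $j\le\sqrt n$, and put
$$\frac1{\a'}=\Big(\Big(\frac{6S^2}{\pi^2}-\frac12\Big)\vee\frac14\Big)^{1/2},\qquad\ln\gamma'=\bar Y-C_E\Big(\frac1{\a'}-1\Big),\qquad v_i=\frac{\rho_i^{1/\a'}}{\gamma'} .$$
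Let $\tilde\a$ be the estimator \eqref{press} at $v_1,v_2$, computed from the other observations.

\begin{theorem}\label{thm:alt}
For fixed $\rho_1>\rho_2>0$ and every sequence of parameters $\a\in(0,2]$, $\gamma>0$, we have $\sqrt n(\tilde\a/\a-1)/\sigma(\a)\Rightarrow N(0,1)$.
\end{theorem}

\begin{proof}
In \eqref{cms}, $|\sin\a\Psi|\ge\frac\a2|\sin2\Psi|$ and $\cos((1-\a)\Psi)\ge\cos\Psi$. So the fourth moment of $\a\ln|X_1/\gamma|$ is bounded over $\a\in(0,2]$. By Chebyshev's inequality, $\a/\a'\to1$ and $\a\ln(\gamma'/\gamma)\to0$ in probability. Hence $r(v_i)=\rho_i^{\a/\a'}(\gamma/\gamma')^\a\to\rho_i$ in probability.

Condition on the pilot sample. By \eqref{lin}, $\sqrt n(\tilde\a/\a-1)$ differs by $o_P(1)$ from the analogue of $W_n$ for the remaining observations and the levels $r(v_1),r(v_2)$. The convergence in \eqref{cov} is locally uniform in the levels, so this variable has conditional variance $\sigma^2(\a)+o_P(1)$. Its summands are bounded, and the Berry--Esseen theorem completes the proof.
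\end{proof}

Taking $v_i=u_{\rho_i}$ in the last paragraph proves the claim about the benchmark made in the introduction.

\section{Comparison of sample sizes}\label{sec:comp}

We first derive the requirement quoted after \eqref{goal}. In Section 3 of \cite{LK}, condition (3.1) calls for a precision $\e'\le\Lambda\e/4$ for $\ln\hr$. This is obtained from a precision of at most $\e'\bar r$ for $\hr$ on a range $\{r\le\bar r\}$. The tail constant of \cite{LK} is at least $1/2$, so at $\a=\ua$ the exponent $k$ in their equation (2.5) is at most $\frac12(\e'/2)^{2/\ua}$. That construction therefore needs
$$n\ge2\ln(2/p)\Big(\frac8{\Lambda\e}\Big)^{2/\ua}.$$
For fixed levels, Theorem \ref{thm:Q1} replaces this by the optimal order $1/\ua+\e^{-2}\ln(1/p)$. We have not tracked its constants, and we do not claim its lower bound for levels that vary with $n$.

The normal approximation is far more demanding. Since $n=(\kappa/\a)^{2/\a}$, no sample size of the form $(K/\a)^{2/\a}$ with $K$ fixed is enough as $\a\to0$. In terms of $\a$, the condition $\kappa\to\infty$ reads
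$$\tfrac12\a\ln n-\ln\ln n+\ln\ln\ln n\to\infty .$$
For Krutto's levels $\rho_1=0.5$ and $\rho_2=0.1$, formula \eqref{cov} gives $\sigma(0)\approx2.55$ and $\mu_0\approx2.84$. With $n=\lceil\a^{-2/\a}\rceil$ and $\a\to0$, the nominal $95\%$ interval \eqref{wald} thus has limiting coverage of about $0.19$. By Theorem \ref{thm:alt}, the same interval built from $\tilde\a$ has limiting coverage $0.95$ along every sequence of parameters.

\end{document}
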